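# Three phases of Hayashi's second leakage criterion under random hashing against a quantum attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's analysis of privacy amplification uses, besides the usual leaked information $I'$, a second quantity $\underline I'$ built on $\operatorname{Tr}\rho\log(\sigma^{-1/2}\rho\sigma^{-1/2})$. We ask at which key rates hashing drives $\underline I'$ to zero. We consider i.i.d. sources whose conditional states are invertible and do not all commute with their average, and hash ensembles in which up to four inputs collide as they do under a random function. There are three phases. The quantity $\underline I'$ vanishes below the Belavkin–Staszewski conditional entropy. It then diverges linearly to $-\infty$ on an interval that contains the optimal key rate, and it is positive only above that interval. We compute its exact limit in the second-order window at the first threshold. We also show that this threshold governs the extraction of uniform bits by a randomly hashed Lüders measurement that leaves the state undisturbed.

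## 1. Introduction

Privacy amplification converts a partially leaked random number into a secret key by means of a hash function. Its security was established for a classical attacker in [1] and for a quantum attacker by Renner [2]. Hayashi [3] evaluated the leaked information by two quantities. The first, $I'$, is the Umegaki relative entropy between the real and the ideal state. The second, $\underline I'$, uses instead
$$\underline D(\rho\|\sigma)=\operatorname{Tr}\rho\log(\sigma^{-1/2}\rho\sigma^{-1/2}).$$
The two agree in the commutative case. The corresponding conditional entropies are denoted by $H$ and $\overline H$.

For $I'$ and for the trace distance, very precise evaluations are now available [4, 5, 6]. For $\underline I'$, the only evaluation we know of is the upper bound in [3, Theorem 2]. That bound tends to zero at every rate below $\overline H$, although $\overline H$ generally exceeds the optimal key rate $H$. This is no contradiction, because $\underline D$ can be negative. However, it leaves open the rates at which $\underline I'$ actually tends to zero.

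In this paper we show that the threshold is neither $H$ nor $\overline H$. It is the Belavkin–Staszewski [7] conditional entropy $\widehat H$. Suppose that the attacker's states are invertible and do not all commute with their average. Then $\widehat H<H<\overline H$. For $n$ copies, key rate $R$, and exactly universal$_4$ ensembles (Condition 2 below), we obtain the following.

| Key rate | Behaviour of $\underline I'$ |
|---|---|
| $R<\widehat H$ | tends to $0$ exponentially |
| $\widehat H<R<\overline H$ | at most $-cn$ for some $c>0$ |
| $R\ge\overline H$ | $n(R-\overline H)+o(n)$ |

In particular, for $\widehat H<R<H$ the key is exponentially secure while $\underline I'$ diverges. We also resolve the first transition. For key length $n\widehat H+r\sqrt n$, the quantity $\underline I'$ converges to an explicit negative Gaussian integral. Just above $\widehat H$, its rate is quadratic in $R-\widehat H$, with an explicit coefficient.

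These results come from the spectrum of the likelihood ratio operator of the hashed state. Our main tool is a dimension-free, two-sided operator inequality for its resolvent.

Three recent works are closest to ours. Berta, Cheng and Tomamichel [8] found a Gaussian-mixture second-order profile for $f$-divergence criteria with classical side information. Our Theorem 3 establishes this profile for quantum side information and maximal $f$-divergences, under exactly universal$_3$ hashing. Regula, Lami, Berta and Tomamichel [9] showed that the Belavkin–Staszewski entropy governs several dilution tasks when the error is measured by a maximal distance. Our Corollary 1 concerns an extraction task and uses the ordinary fidelity. Regula and Cheng [6] proved ensemble converses for the trace distance under the collision conditions that we also use. Our converse statements are likewise about ensembles, and Section 6 shows that they do not hold for all functions.

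Section 2 introduces the information quantities. Section 3 gives the setting and the one-shot inequality. Section 4 derives the three phases, and Section 5 treats the first transition. Section 6 compares our results with those on $f$-divergences and maximal distances. Theorems 1, 3, 4 and 5 are proved in the appendices.

## 2. Information quantities

All spaces are finite-dimensional, and logarithms are natural. Consider
$$\rho=\sum_{a\in\mathcal A}P(a)|a\rangle\langle a|\otimes\rho_a,\qquad P(a)>0 .$$
We write $\sigma=\rho^E$ and restrict $\mathcal H_E$ to its support. The operators
$$T_a:=P(a)\,\sigma^{-1/2}\rho_a\sigma^{-1/2}$$
form a POVM, the pretty good measurement. Besides the von Neumann conditional entropy $H:=H(A|E|\rho)$, we use
$$\overline H:=-\sum_aP(a)\operatorname{Tr}\rho_a\log T_a,\qquad 
\overline H^*_{1+s}:=-\frac1s\log\sum_aP(a)\operatorname{Tr}\rho_aT_a^s,$$
$$\widehat H:=-\sum_a\operatorname{Tr}\sigma T_a\log T_a .$$
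The first two quantities are from [3]. The third is minus the Belavkin–Staszewski relative entropy of $\rho$ with respect to $I_A\otimes\sigma$. Our results on $\underline I'$ assume the following.

**Condition 1.** Every $\rho_a$ is invertible, and at least one $\rho_a$ does not commute with $\rho^E$.

Under Condition 1 we have $\overline H^*_{1+s}\to\overline H$ as $s\to0$. We denote by $\mu\in(0,1/|\mathcal A|]$ the smallest eigenvalue occurring among the $T_a$.

For a general source, put
$$K:=-\sum_aT_a\log T_a,\qquad N:=\sum_aT_a(\log T_a)^2-K^2,$$
$$V_1:=\operatorname{Tr}\rho^EK^2-\widehat H^2,\qquad V_2:=\operatorname{Tr}\rho^EN .$$
For $\theta<1$, put $B_\theta:=\sum_aT_a^{1-\theta}$. Since $B_\theta=I+\theta K+\frac{\theta^2}2(N+K^2)+O(\theta^3)$, we have
$$\beta(\theta):=\log\operatorname{Tr}\rho^EB_\theta=\theta\widehat H+O(\theta^2),\tag{1}$$
$$\chi(\theta):=\operatorname{Tr}\rho^E\log B_\theta=\theta\widehat H+\tfrac12\theta^2V_2+O(\theta^3).\tag{2}$$

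We will use the Naimark dilation of the POVM. Let $T:=\bigoplus_aT_a$ act on $\bigoplus_a\operatorname{ran}T_a$, where it is invertible. The map $U\phi:=(T_a^{1/2}\phi)_a$ is an isometry, and
$$U^*h(T)U=\sum_aT_a\,h(T_a)$$
for every function $h$. In particular, $N=U^*(\log T)(I-UU^*)(\log T)U\ge0$.

**Lemma 1.** Under Condition 1, $0<\widehat H<H<\overline H<\infty$ and $V_2>0$.

*Proof.* We have $0<T_a<I$, so $\widehat H>0$ and $\overline H<\infty$. Put $\tilde\sigma=I_A\otimes\sigma$. It commutes neither with $\rho$ nor with $T$.

For non-commuting positive definite operators, the Belavkin–Staszewski relative entropy strictly exceeds Umegaki's [11, Theorem 4.3]. Hence $\widehat H<H$. The Golden–Thompson inequality is strict for non-commuting Hermitian matrices [12]. Together with the non-negativity of the relative entropy, this gives
$$\overline H-H=\operatorname{Tr}\rho(\log\rho-\log\tilde\sigma-\log T)\ge-\log\operatorname{Tr}e^{\log\tilde\sigma+\log T}>-\log\operatorname{Tr}\tilde\sigma T=0 .$$

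If $V_2=0$, then $N=0$, so $-(\log T)U=UK$. This means $-\log T_a=K$ for every $a$. Then $T_a=I/|\mathcal A|$ and $\rho_a=\sigma$, which contradicts Condition 1. ∎

We fix a purification $\psi$ of $\sigma$, and let all operators act trivially on the purifying system. The function
$$g(x):=\frac{x}{1+x}$$
satisfies $g(x)\le x^s$ for $0<s\le1$. Completing the square gives, for any vector $\psi$, operators $Y\ge0$ and $C$, and $t>0$,
$$\langle\psi|g(Y)|\psi\rangle=\min_\phi\big\{\|\psi-\phi\|^2+\langle\phi|Y|\phi\rangle\big\},\tag{3}$$
$$\langle\psi|(I+C^*C/t)^{-1}|\psi\rangle=\min_\xi\big\{\|\psi-C^*\xi\|^2+t\|\xi\|^2\big\}.\tag{4}$$

## 3. Formulation and one-shot bounds

Let $f_{\mathbf X}:\mathcal A\to\{1,\dots,M\}$ be an ensemble of functions with $M\ge2$, and put $m:=M-1$. The ensemble is universal$_2$ if two distinct inputs collide with probability at most $1/M$. We call it *exactly universal$_k$* if it satisfies the following condition, named $k^*$-universality in [6].

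**Condition 2.** For $2\le j\le k$ and distinct $a_1,\dots,a_j$,
$$\Pr[f_{\mathbf X}(a_1)=\dots=f_{\mathbf X}(a_j)]=M^{1-j}.$$

A uniformly random binary matrix is exactly universal$_3$. A uniformly random polynomial of degree less than $k$ over a binary field, with truncated output, is exactly universal$_k$.

Let $z$ be uniform on $\{1,\dots,M\}$ and independent of $\mathbf X$. Condition 2 says that the indicators
$$\epsilon_a:=1\{f_{\mathbf X}(a)=z\}$$
are $k$-wise independent with mean $1/M$. We write $\mathrm E$ for the expectation over $\mathbf X$ and $z$.

For a function $f$, define
$$\omega_z:=\sum_{a:f(a)=z}P(a)\rho_a,\qquad L_z:=M\sum_{a:f(a)=z}T_a .$$
The $L_z$ are the blocks of the likelihood ratio operator of the hashed state with respect to the ideal state $\rho_{\rm mix}\otimes\sigma$. The criteria $\underline I'(f(A):E|\rho)$ and $d_1'(f(A):E|\rho)$ of [3] are
$$\underline I'(f)=\sum_aP(a)\operatorname{Tr}\rho_a\log L_{f(a)},\qquad d_1'(f)=\sum_z\|\omega_z-\sigma/M\|_1 .$$
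We define a probability measure $\nu_f$ on $[0,M]$ by
$$\int\varphi\,d\nu_f:=\frac1M\sum_z\operatorname{Tr}\sigma\,\varphi(L_z).$$
It has mean $1$. We omit $f$ from the notation when $f=f_{\mathbf X}$.

For $t>0$, put
$$\Gamma_t:=\sum_aT_a(t+mT_a)^{-1},\qquad\Delta_t:=\sum_amT_a^2(t+mT_a)^{-2}.$$
Note that $\Delta_1\le\Gamma_1\le I$.

**Theorem 1.** For every source and every universal$_2$ ensemble,
$$\mathrm E\,g(L_z)\ge g\Big(\sum_aT_a(I+2mT_a)^{-1}\Big).\tag{5}$$
For every exactly universal$_3$ ensemble and every $t>0$,
$$g(\Gamma_t)\le\mathrm E\,g(L_z/t)\le g(\Gamma_1/t+\Delta_1).\tag{6}$$
In particular, $\frac12\Gamma_1\le\mathrm E\,g(L_z)\le2\Gamma_1$ for such ensembles.

For scalars, an upper bound of this kind follows from $g(x+y)\le g(x)+g(y)$. That inequality fails in the operator order, so the proof in Appendix A uses a random trial vector in (3). The proof gives the following slightly more general statement.

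**Lemma 2.** Let $T_a\ge0$ satisfy $\sum_aT_a\le I$, and let $\epsilon_a\in\{0,1\}$ be 3-wise independent with mean $1/M$. Then $L=M\sum_a\epsilon_aT_a$ satisfies $\mathrm E\,g(L/t)\le g(\Gamma_1/t+\Delta_1)$ for all $t>0$.

Next we turn to the state $\rho^{\otimes n}$, with $M=M_n$. The symbols $\sigma,\psi,P,\rho_a,T_a,T,U$ then denote the $n$-fold objects. The entropies and $K,N,V_1,V_2,B_\theta,\mu$ always refer to one copy. We use two results of [3], valid for universal$_2$ ensembles.

* **(H1)** [3, Section 3]. If $\lim\frac1n\log M_n<H$, then $\mathrm E\,d_1'$ tends to zero exponentially.
* **(H2)** [3, Theorem 2]. For $0<s\le1$, $\ \mathrm E\,e^{s\underline I'}\le1+M^se^{-ns\overline H^*_{1+s}}$.

**Lemma 3.** Assume Condition 1, and put $\ell(x):=\log\max\{x,\mu^n\}$. If the ensembles are universal$_2$ and $\lim\frac1n\log M_n<H$, then $\mathrm E\,|\underline I'-\int\ell\,d\nu|$ tends to zero exponentially.

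*Proof.* If $f^{-1}(z)$ is non-empty, then $L_z\ge\mu^nI$. Otherwise $\omega_z=0$. Hence $\underline I'=\sum_z\operatorname{Tr}\omega_z\ell(L_z)$. Since $\|\ell(L_z)\|=O(n)$, the difference is at most $O(n)\,d_1'$, and (H1) applies. ∎

## 4. Three phases

**Theorem 2.** Assume Condition 1, and let $\frac1n\log M_n\to R$.

1. If $R<\widehat H$ and the ensembles are universal$_2$, then $\mathrm E|\underline I'|$ tends to zero exponentially.
2. If $\widehat H<R<\overline H$ and the ensembles are exactly universal$_4$, then there is $c>0$ such that, for all large $n$,
$$\mathrm E\,\underline I'\le-cn,\qquad\Pr[\underline I'>-cn]\le e^{-cn}.$$
3. If $R\ge\overline H$ and the ensembles are universal$_2$, then $\mathrm E\,|\frac1n\underline I'-(R-\overline H)|\to0$.

*Proof of part 1.* We have $(x-1)^2/(1+x)=1+x-4g(x)$, and $g(x)\ge x/2$ on $[0,1]$. The Cauchy–Schwarz inequality and (5) therefore give, for $0<s\le1$,
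$$\Big(\mathrm E\int|x-1|\,d\nu\Big)^2\le2\Big(2-4\,\mathrm E\int g\,d\nu\Big)\le4\sum_a\operatorname{Tr}\sigma T_a\,g(2mT_a)\le4(2M)^se^{n\beta(-s)} .\tag{7}$$
By (1), the right-hand side decays exponentially for small $s$. Since $|\ell(x)|\le2(1+n\log\frac1\mu)|x-1|$, Lemmas 1 and 3 complete the proof.

*Proof of part 3.* We have $L_{f(a)}\ge MT_a$. By the operator monotonicity of the logarithm, $\underline I'(f)\ge\log M-n\overline H$ for every $f$. By (H2) and Jensen's inequality,
$$\limsup\tfrac1n\mathrm E\,\underline I'\le\max\{0,R-\overline H^*_{1+s}\}.$$
Letting $s\to0$ and combining with the pointwise lower bound gives the claim.

*Proof of part 2.* Put $\varepsilon(f):=\sum_aP(a)\operatorname{Tr}\rho_a\,g(L_{f(a)})$. For $0<x\le M$,
$$\log x=\log g(x)+\log(1+x)\le\log g(x)+(1+\log(1+M))\,g(x).$$
Jensen's inequality then gives $\underline I'\le\log\varepsilon+(1+\log(1+M))\varepsilon$. By Jensen's and Markov's inequalities, it suffices to show that $\mathrm E\,\varepsilon$ decays exponentially.

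For $Y>0$, consider the sum of parallel sums [13]
$$\Psi(Y):=\sum_b(T_b^{-1}+Y^{-1})^{-1}=\sum_b\big(T_b-T_b(T_b+Y)^{-1}T_b\big).$$
The map $\Psi$ is operator monotone and concave, and $0\le\Psi\le I$. Put $\Lambda_a:=\Psi(T_a+I/M)$.

*Step 1: separating the true input.* Fix $a$. Put
$$Q=I+MT_a,\qquad\tilde T_b=Q^{-1/2}T_bQ^{-1/2},\qquad\tilde L=M\sum_{b\ne a:\,f(b)=f(a)}\tilde T_b .$$
Then
$$g(L_{f(a)})=g(MT_a)+Q^{-1/2}g(\tilde L)Q^{-1/2}.$$
The indicators of $f_{\mathbf X}(b)=f_{\mathbf X}(a)$, for $b\ne a$, are 3-wise independent with mean $1/M$. Also $\sum_b\tilde T_b\le I$. Lemma 2 and $M\le2m$ give
$$\mathrm E\,g(\tilde L)\le4\sum_b\tilde T_b(I+M\tilde T_b)^{-1}=4Q^{-1/2}\Lambda_aQ^{-1/2}.$$
Since $Q^{-1}=I-g(MT_a)$ and $0\le\Lambda_a\le I$, we have $Q^{-1}\Lambda_aQ^{-1}\le2\Lambda_a+2g(MT_a)$. Hence $\mathrm E\,g(L_{f(a)})\le9g(MT_a)+8\Lambda_a$, and
$$\mathrm E\,\varepsilon\le9M^se^{-ns\overline H^*_{1+s}}+8\sum_aP(a)\operatorname{Tr}\rho_a\Lambda_a .\tag{8}$$
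The first term decays exponentially for small $s$, because $R<\overline H$.

*Step 2: comparison with a shorter, secure key.* By Lemma 1 we can choose $R_0$ with $\widehat H<R_0<\min\{R,H\}$. Put $M_0=\lceil e^{nR_0}\rceil$. By (H1), there are functions $f_0$ with $M_0$ outputs such that $d_1'(f_0)$ decays exponentially. Let $L^0_z$ be the blocks for $f_0$.

For large $n$ we have $M_0\le M$, so $T_a+I/M\le(I+L^0_{f_0(a)})/M_0$. Therefore, for $0<\theta<1$,
$$\begin{aligned}\sum_aP(a)\operatorname{Tr}\rho_a\Lambda_a&\le d_1'(f_0)+\frac1{M_0}\sum_z\operatorname{Tr}\sigma\,\Psi\Big(\frac{I+L^0_z}{M_0}\Big)\\&\le d_1'(f_0)+\operatorname{Tr}\sigma\,\Psi(2I/M_0)\\&\le d_1'(f_0)+(2/M_0)^\theta e^{n\beta(\theta)} .\end{aligned}$$
The first line uses monotonicity and $0\le\Psi\le I$. The second uses concavity, and the third uses $(1+y)^{-1}\le y^{-\theta}$. By (1) and $R_0>\widehat H$, the last term decays exponentially for small $\theta$. With (8), this proves part 2. ∎

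**Example.** Let $A$ be a uniform bit, and let
$$\rho_\pm=\begin{pmatrix}0.9&\pm0.24\\\pm0.24&0.1\end{pmatrix}.$$
The $T_\pm$ have eigenvalues $0.9$ and $0.1$. One finds $\widehat H\approx0.325$, $H\approx0.515$ and $\overline H\approx0.677$, with $V_1=0$ and $V_2=0.09(\log9)^2$. The negative phase covers about half of the rates between $0$ and $\log2$.

## 5. Transition at the Belavkin–Staszewski entropy

We now consider key sizes in the window
$$\log M_n=n\widehat H+r\sqrt n+o(\sqrt n),\qquad r\in\mathbb R.\tag{9}$$
Let $\Phi$ be the standard normal distribution function, and let $Z$ be a standard normal variable. When $V_2>0$, define
$$Y_r:=\Phi\Big(\frac{\sqrt{V_1}\,Z-r}{\sqrt{V_2}}\Big),\qquad\kappa(r):=-\mathrm E\log Y_r\in(0,\infty).$$
The spectral measure $\nu$ converges to the law of $Y_r$. This does not require Condition 1.

**Theorem 3.** Assume $V_2>0$ and (9), and let the ensembles be exactly universal$_3$. For every continuous $\varphi$ on $[0,\infty)$ with $\varphi(x)/x\to0$ as $x\to\infty$,
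$$\mathrm E\,\Big|\int\varphi\,d\nu-\mathrm E\,\varphi(Y_r)\Big|\to0 .$$

The logarithm is singular at $0$, so Theorem 3 does not cover $\underline I'$. An additional estimate of the small eigenvalues yields the next two theorems.

**Theorem 4.** Assume Condition 1 and (9), and let the ensembles be exactly universal$_3$. Then $\underline I'$ converges in mean to the constant
$$-\kappa(r)=\int_{-\infty}^\infty\log\Phi\Big(\frac{\sqrt{V_1}\,x-r}{\sqrt{V_2}}\Big)\,d\Phi(x).$$

In the example above, the limit at $r=0$ is $-\log2$, that is, minus one bit.

**Theorem 5.** Assume Condition 1. Let the ensembles be exactly universal$_3$, with $\frac1n\log M_n\to R\in(\widehat H,H)$. Then
$$\limsup_{n\to\infty}\frac1n\mathrm E\,\underline I'\le-\sup_{0\le\theta<1}\big(\theta R-\chi(\theta)\big)<0 .\tag{10}$$
As $R\downarrow\widehat H$, both the upper and the lower limit of $\frac1n\mathrm E\,\underline I'$ equal
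$$-(1+o(1))\frac{(R-\widehat H)^2}{2V_2},$$
uniformly in the choice of ensembles.

## 6. Comparison with $f$-divergence and maximal distance criteria

For a classical source, $\int\varphi\,d\nu_f$ is the Csiszár divergence between the real and the ideal distribution. In that case $V_1$ and $V_2$ are the two parts of the conditional varentropy, and the limit in Theorem 3 is the one in [8, Theorem 1]. For a quantum source and operator convex $\varphi$, the integral is Matsumoto's maximal divergence [10]. Theorem 3 thus shows that the classical profile persists, centred at $\widehat H$, even when the $T_a$ do not commute with each other or with $\sigma$.

The choice $\varphi(x)=\sqrt x$ has a direct physical meaning. Every invertible state $\sigma$ and POVM $\{T_a\}$ with non-zero elements arise from a source, through $P(a)\rho_a=\sigma^{1/2}T_a\sigma^{1/2}$. On $n$ copies, measure only the hash value of the outcome, using the Lüders operators $\sqrt{L_z/M}$. Ideally, the result is uniform and the purification $\psi$ is unchanged. The root fidelity between the actual output and the ideal output $\rho_{\rm mix}\otimes|\psi\rangle\langle\psi|$ is
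$$F:=\sum_z\frac1{\sqrt M}\langle\psi|\sqrt{L_z/M}\,|\psi\rangle=\int\sqrt x\,d\nu .$$

**Corollary 1.** Consider any invertible state and any POVM, and let the ensembles be exactly universal$_3$, with $\frac1n\log M_n\to R$. Then $\mathrm EF\to1$ exponentially if $R<\widehat H$, and $\mathrm EF\to0$ exponentially if $R>\widehat H$. If $V_2>0$ and (9) holds, then $\mathrm EF\to\mathrm E\sqrt{Y_r}$.

*Proof.* Inequality (7) does not use Condition 1, and $1-F\le\int|x-1|\,d\nu$. This gives the first claim. By the Cauchy–Schwarz inequality and Theorem 1,
$$(\mathrm EF)^2\le2\,\mathrm E\int g\,d\nu\le4\operatorname{Tr}\sigma\Gamma_1\le4m^{-\theta}e^{n\beta(\theta)}\qquad(0<\theta<1).$$
With (1), this gives the second claim. The third is Theorem 3. ∎

If an outcome-dependent unitary correction is allowed, Uhlmann's theorem and (H1) show that every rate below $H$ is achievable. Hence $H-\widehat H$ is lost when random hashing is used without the correction. The expression $\widehat H$ was proposed as a measure of the unsharpness of a POVM in [14], and Corollary 1 gives it an operational meaning.

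The number $\sqrt{1-F^2}$ is also the maximal purified distance of [9, 10] between the hashed state and the ideal state. The distillation tasks treated in [9] keep their rates under maximal distances. By Corollary 1 and Lemma 1, privacy amplification by exactly universal$_3$ hashing does not.

The classical converse in [8] holds for all functions, whereas ours cannot. To see this, take $\sigma=|0\rangle\langle0|$ and
$$T_1=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad T_{2,3}=\frac14\begin{pmatrix}1&\pm\sqrt2\\\pm\sqrt2&2\end{pmatrix}.$$
Then $\widehat H=\frac12\log\frac83$, and merging the letters $2$ and $3$ raises it to $\log2$. After a small perturbation, both sources satisfy Condition 1 and the strict inequality persists. By part 1 of Theorem 2, merging before hashing makes $\underline I'$ vanish at some rates above the original $\widehat H$.

## 7. Conclusion

For invertible non-commuting side information and exactly universal$_4$ hashing, we have shown that $\underline I'$ vanishes below $\widehat H$, is linearly negative between $\widehat H$ and $\overline H$, and grows at rate $R-\overline H$ above $\overline H$. We have also determined the second-order limit and the leading quadratic behaviour at $\widehat H$.

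We have not determined the exact negative rate on the whole middle interval. We also do not know whether universality$_2$ alone forces the negative phase.

## Appendix A. Proof of Theorem 1

We first prove Lemma 2, which contains the upper bound in (6).

*Proof of Lemma 2.* Put $R_b=(I+mT_b)^{-1}$. For a fixed vector $\phi$, define
$$\eta:=\sum_b(M\epsilon_b-1)\,T_bR_b\phi .$$
The coefficients $M\epsilon_b-1$ are centred and uncorrelated, with variance $m$. Hence $\mathrm E\eta=0$ and $\mathrm E\|\eta\|^2=\langle\phi|\Delta_1|\phi\rangle$.

On the event $\epsilon_a=1$,
$$\phi-\eta=R_a\phi-\sum_{b\ne a}(M\epsilon_b-1)\,T_bR_b\phi .$$
By 3-wise independence, the coefficients with $b\neq a$ keep their means, variances and covariances when we condition on this event. Therefore
$$\begin{aligned}\mathrm E\langle\phi-\eta|L|\phi-\eta\rangle&=\sum_a\mathrm E\big[\|T_a^{1/2}(\phi-\eta)\|^2\,\big|\,\epsilon_a=1\big]\\&=\sum_a\|T_a^{1/2}R_a\phi\|^2+m\sum_a\sum_{b\ne a}\|T_a^{1/2}T_bR_b\phi\|^2\\&\le\sum_a\langle\phi|T_aR_a^2+mT_a^2R_a^2|\phi\rangle=\langle\phi|\Gamma_1|\phi\rangle,\end{aligned}$$
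where the inequality uses $\sum_aT_a\le I$. Taking $\phi-\eta$ as the trial vector in (3), we obtain for every vector $\psi$
$$\mathrm E\langle\psi|g(L/t)|\psi\rangle\le\|\psi-\phi\|^2+\langle\phi|\Delta_1+\Gamma_1/t|\phi\rangle .$$
Minimizing over $\phi$ and using (3) again proves the lemma. ∎

Now we prove the lower bounds. Let $\Pi=UU^*$, and let $P_z$ be the projection onto the blocks $a\in f^{-1}(z)$. Put
$$J_f:=M\sum_zP_z\Pi P_z-\Pi .$$
For $\xi=(\xi_a)_a$ and $w_a=T_a^{1/2}\xi_a$,
$$\langle\xi|J_f|\xi\rangle=M\sum_z\Big\|\sum_{f(a)=z}w_a\Big\|^2-\Big\|\sum_aw_a\Big\|^2\ge0 .$$
The expectation of this expression is $\sum_{a,b}q_{ab}\langle w_a|w_b\rangle$, where $q_{ab}=M\Pr[f_{\mathbf X}(a)=f_{\mathbf X}(b)]-1$. The same inequality for scalars $w_a$ shows that the matrix $(q_{ab})$ is positive semidefinite. Its diagonal entries equal $m$.

In the exactly universal case the off-diagonal entries vanish, so $\mathrm EJ=mT$. In the universal$_2$ case they are non-positive, so
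$$\sum_{a\ne b}q_{ab}\langle w_a|w_b\rangle\le-\sum_{a\ne b}q_{ab}\|w_a\|\|w_b\|\le m\sum_a\|w_a\|^2 .$$
Thus $\mathrm EJ\le2mT$. (For binary linear ensembles, a corresponding factor $2$ appears in [15].) Let $c=m$ in the first case and $c=2m$ in the second.

Since $L_z=MU^*P_zU$ and $g(C^*C/t)=C^*(t+CC^*)^{-1}C$, we have
$$\frac1M\sum_zg(L_z/t)=U^*(t+\Pi+J_f)^{-1}U .$$
For any vector $\psi$, put
$$G=U^*(t+cT)^{-1}U,\qquad\phi=(I+G)^{-1}\psi,\qquad\xi=(t+cT)^{-1}U\phi .$$
Then $(t+\Pi+cT)\xi=U\psi$ and $\langle\xi|U\psi\rangle=\langle\psi|g(G)|\psi\rangle$. For $Y>0$ we have $\langle v|Y^{-1}|v\rangle\ge2\operatorname{Re}\langle\xi|v\rangle-\langle\xi|Y|\xi\rangle$. Hence
$$\frac1M\sum_z\langle\psi|g(L_z/t)|\psi\rangle\ge\langle\psi|g(G)|\psi\rangle+\langle\xi|cT-J_f|\xi\rangle .\tag{11}$$
Taking expectations proves (5) and the lower bound in (6). The last assertion of Theorem 1 follows from $\Delta_1\le\Gamma_1\le I$. ∎

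## Appendix B. Proof of Theorem 3

We prepare a central limit lemma, in the spirit of the quantum central limit theorem [16]. On $n$ copies, put
$$S_n:=\frac{-\log T-n\widehat H}{\sqrt n},\qquad Z_n:=\frac1{\sqrt n}\sum_{i=1}^n(K_i-\widehat H),\qquad\Theta(y):=\Phi\Big(\frac{y-r}{\sqrt{V_2}}\Big),$$
where $K_i$ is $K$ acting on the $i$-th copy. By the classical central limit theorem, the law of $Z_n$ in $\psi$ converges to $\mathcal N(0,V_1)$.

**Lemma 4.** Assume $V_2>0$, and let $\lambda\ge0$. Let $h_n\ge0$ be uniformly bounded functions that converge to $h=\lambda1_{(r,\infty)}$ uniformly outside every neighbourhood of $r$. Put $O_n=U^*h_n(S_n)U$. Then, for every bounded continuous $q$,
$$\|(O_n-\lambda\Theta(Z_n))\,q(Z_n)\psi\|\to0 .\tag{12}$$
Consequently,
$$\|(I+O_n)^{-1}\psi-(I+\lambda\Theta(Z_n))^{-1}\psi\|\to0,\qquad\operatorname{Tr}\sigma g(O_n)\to\mathrm E\,g(\lambda Y_r).\tag{13}$$

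*Proof.* We first show that, for real $\tau$ and $u$,
$$\big\|U^*e^{i\tau S_n}Ue^{iuZ_n}\psi-e^{-\tau^2V_2/2}e^{i(\tau+u)Z_n}\psi\big\|\to0 .\tag{14}$$
On a single copy, Taylor expansion gives
$$U^*e^{i\tau(-\log T-\widehat H)/\sqrt n}U=e^{i\tau(K-\widehat H)/\sqrt n}-\frac{\tau^2}{2n}N+O(n^{-3/2}).$$
Let $\psi_1$ be the single-copy purification, and let $y_n=e^{i(\tau+u)(K-\widehat H)/\sqrt n}\psi_1$, a unit vector. The two vectors in (14) are $x_n^{\otimes n}$ and $e^{-\tau^2V_2/2}y_n^{\otimes n}$, where
$$x_n=y_n-\frac{\tau^2}{2n}N\psi_1+O(n^{-3/2}).$$
Hence $\langle y_n|x_n\rangle^n\to e^{-\tau^2V_2/2}$ and $\|x_n\|^{2n}\to e^{-\tau^2V_2}$. This proves (14).

Put $\phi_n=e^{iuZ_n}\psi$ and $\gamma=\mathcal N(0,V_2)$. By (14), every trigonometric polynomial $p$ satisfies
$$\|U^*p(S_n)U\phi_n-(p*\gamma)(Z_n)\phi_n\|\to0 .$$
Taking the inner product with $\phi_n$ in (14) also shows that the law of $S_n$ in $U\phi_n$ converges to $\mathcal N(0,V_1+V_2)$. Let $\|\cdot\|_*$ be the $L^2$ norm for this law. The law has no atom at $r$, so
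$$\|(h_n-p)(S_n)U\phi_n\|\to\|h-p\|_* .$$
The law of $Z_n$ in $\phi_n$ is the same as in $\psi$. By Jensen's inequality,
$$\lim\|((h-p)*\gamma)(Z_n)\phi_n\|\le\|h-p\|_* .$$

Trigonometric polynomials are dense in $L^2$ of any finite measure on $\mathbb R$, and $h*\gamma=\lambda\Theta$. Thus (12) holds for $q(y)=e^{iuy}$. The $O_n$ are uniformly bounded, so approximating $q$ by trigonometric polynomials in $L^2(\mathcal N(0,V_1))$ gives (12) in general.

To obtain (13), take $q=1/(1+\lambda\Theta)$ and apply the contraction $(I+O_n)^{-1}$ to the vector in (12). ∎

Now we prove Theorem 3. If $\widehat H=0$, all $T_a$ are projections and $V_2=0$. Hence $\widehat H>0$, and $r_n:=(\log m-n\widehat H)/\sqrt n\to r$. We have
$$mT=e^{\sqrt n(r_n-S_n)}.$$
Therefore Lemma 4 applies to $\Gamma_t$ and to $\Gamma_1/t+\Delta_1$ with $\lambda=1/t$, and to $\Delta_t$ with $\lambda=0$. By (6) and (13),
$$\mathrm E\int g(x/t)\,d\nu\to\mathrm E\,g(Y_r/t).\tag{15}$$

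By (11) with $c=m$, every $f$ satisfies
$$\int g(x/t)\,d\nu_f\ge\operatorname{Tr}\sigma g(\Gamma_t)-\langle\xi|J_f|\xi\rangle .$$
The first term tends to $\mathrm E\,g(Y_r/t)$. The subtracted term is non-negative, and its mean is $\langle\phi|\Delta_t|\phi\rangle$ with $\phi=(I+\Gamma_t)^{-1}\psi$. This mean tends to zero, by (13) for $\Gamma_t$ and (12) for $\Delta_t$. Thus the negative part of $\int g(x/t)\,d\nu-\mathrm E\,g(Y_r/t)$ tends to zero in mean. By (15), so does the positive part.

The constants and the functions $g(x/t)$, $t>0$, span a dense subspace of $C[0,\infty]$. Indeed, partial fractions show that the closed span is an algebra, so the Stone–Weierstrass theorem applies. This proves the theorem for $\varphi\in C[0,\infty]$.

For general $\varphi$ and any $\delta>0$, we have $|\varphi(x)-\varphi(\min\{x,k\})|\le\delta x$ when $k$ is large. Since every $\nu_f$ has mean $1$ and $Y_r\le 1$, the theorem follows. ∎

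## Appendix C. Proofs of Theorems 4 and 5

We assume Condition 1 throughout. On $n$ copies, define
$$W_n(x):=U^*1\{T\le e^{-x}\}U .$$
This operator is non-increasing in $x$, and
$$W_n(0)=I,\qquad W_{n+n'}(x+x')\ge W_n(x)\otimes W_{n'}(x').\tag{16}$$
We have $\Gamma_t\ge W_n(\log(M/t))/(2t)$ and $1_{[0,t]}(x)\le2(1+x/t)^{-1}$. Hence the lower bound in (6) gives
$$\mathrm E\,\nu([0,t])\le4\operatorname{Tr}\sigma\big(I+W_n(\log(M/t))/t\big)^{-1}.\tag{17}$$
We prepare two lemmas. The first uses an operator version of exponential tilting.

**Lemma 5.** For every real $r$ there are $C,c>0$ such that, for all $n$ and $0\le u\le cn$,
$$\operatorname{Tr}\sigma\big(I+e^uW_n(n\widehat H+r\sqrt n+u)\big)^{-1}\le Ce^{-cu}.$$

*Proof.* By the expansion of $B_\theta$ and $V_2>0$, there are $b\ge1$ and $\theta_0\in(0,\frac14]$ such that, for $0\le\theta\le\theta_0$,
$$0\le\log B_\theta\le b\theta,\qquad\|B_\theta^{-1}B_{2\theta}B_\theta^{-1}\|\le e^{b\theta^2},\qquad\chi(\theta)\ge\theta\widehat H+\tfrac38V_2\theta^2,\qquad2b\theta\le\tfrac{V_2}{16}.$$
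For $u\le2b\theta_0^2n$, put
$$y=\frac u{2b},\qquad\theta=\sqrt{y/n},\qquad x=n\widehat H+r\sqrt n+u .$$
We may assume $|r|\sqrt y\le V_2y/16$. Otherwise $u$ is bounded, and we can enlarge $C$. Then
$$\theta x=n\theta\widehat H+r\sqrt y+2b\theta y\le n\theta\widehat H+V_2y/8 .$$

Let $B=B_\theta^{\otimes n}=U^*T^{-\theta}U$ and $\psi'=1\{\log B\ge n\theta\widehat H+V_2y/4\}\psi$. In the state $\psi$, the observable $\log B$ is a sum of $n$ independent variables in $[0,b\theta]$. Its mean is at least $n\theta\widehat H+3V_2y/8$. Hoeffding's inequality gives
$$\|\psi-\psi'\|^2\le e^{-V_2^2y/(32b^2)}.$$

Let $Q=1\{T\le e^{-x}\}$ and $\xi=QT^{-\theta}UB^{-1}\psi'$. Then $\|\xi\|^2\le e^{by}=e^{u/2}$, and
$$\|\psi'-U^*\xi\|=\|U^*(I-Q)T^{-\theta}UB^{-1}\psi'\|\le e^{\theta x}\|B^{-1}\psi'\|\le e^{-V_2y/8}.$$
By (4), applied to the operator $QU$ with $t=e^{-u}$, the trace in the lemma is at most
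$$2e^{-V_2^2y/(32b^2)}+2e^{-V_2y/4}+e^{-u/2}.$$
Since $y=u/(2b)$, the lemma follows. ∎

We will use the following observation twice. Suppose that a non-increasing function of $u$ is at most $Ce^{-cu}$ on $[0,cn]$. Then, for any fixed $D\ge c$, it is at most $Ce^{-(c^2/D)u}$ on $[0,Dn]$.

**Lemma 6.** For every real $r$, $\ \kappa_n:=-\operatorname{Tr}\sigma\log W_n(n\widehat H+r\sqrt n)\to\kappa(r)$.

*Proof.* Let $\pi_n$ be the law of $W_n(n\widehat H+r\sqrt n)$ in $\sigma$. Apply (13) to $h_n=\lambda1_{[r,\infty)}$ for every $\lambda>0$. As in Appendix B, this shows that $\pi_n$ converges weakly to the law of $Y_r$.

The operator $W_1(\log|\mathcal A|)$ is invertible. Indeed, a unit vector $\phi$ in its kernel would satisfy $\langle\phi|T_a|\phi\rangle>1/|\mathcal A|$ for every $a$, contradicting $\sum_aT_a=I$. Since $\widehat H<H\le\log|\mathcal A|$, (16) shows that $\pi_n$ is supported in $[e^{-Dn},1]$ for some constant $D$ and all large $n$.

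Lemma 5, the monotonicity of $W_n$ and the observation above give $\pi_n([0,e^{-u}])\le2Ce^{-c'u}$ for some $c'>0$ and all $u\ge0$. So the logarithm is uniformly integrable with respect to the $\pi_n$, and the lemma follows. ∎

*Proof of Theorem 4.* For large $n$ we have $\log M_n\le n\widehat H+(r+1)\sqrt n$. By (17), Lemma 5 for $r+1$ and the observation above,
$$\mathrm E\,\nu([0,e^{-u}])\le4Ce^{-c'u}\qquad(0\le u\le n\log\tfrac1\mu).$$
Markov's inequality gives $\nu([e^u,\infty))\le e^{-u}$. Put $\ell_k(x)=\max\{-k,\min\{\log x,k\}\}$. For fixed $k$ and large $n$, the two tail bounds give
$$\mathrm E\int|\ell-\ell_k|\,d\nu\le\frac{4C}{c'}e^{-c'k}+e^{-k}.$$
Apply Theorem 3 to $\ell_k$ and then let $k\to\infty$. This shows that $\int\ell\,d\nu\to-\kappa(r)$ in mean. Since $\widehat H<H$, Lemma 3 completes the proof. ∎

*Proof of Theorem 5.* By Lemma 3, we may replace $\underline I'$ by $\int\ell\,d\nu$.

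*Upper bound.* We have
$$\ell(x)\le\log(1+x)+\log(g(x)+\mu^n),\qquad\int\log(1+x)\,d\nu\le\log2 .$$
For large $n$, $\mu^nI\le I/M\le\Gamma_1$. Also $\Gamma_1\le m^{-\theta}B_\theta^{\otimes n}$ for $0\le\theta<1$. By Theorem 1 and the operator concavity and monotonicity of the logarithm,
$$\mathrm E\int\ell\,d\nu\le\log2+\operatorname{Tr}\sigma\log(3\Gamma_1)\le\log6+n\chi(\theta)-\theta\log m .$$
With (2), this proves (10). Put $\delta=R-\widehat H$. The choice $\theta=\delta/V_2$ bounds the upper limit by $-\delta^2/(2V_2)+O(\delta^3)$.

*Lower bound.* Fix $r>1$, and put
$$j=\lfloor(r-1)^2/\delta^2\rfloor,\qquad x=j\widehat H+r\sqrt j .$$
When $\delta$ is small, Lemma 6 shows that $\kappa_j$ is finite and $\kappa_j+1<\sqrt j$. Since $j\delta\le(r-1)\sqrt j$, we obtain $jR+\kappa_j+1<x$.

Let $k=\lfloor n/j\rfloor$ and $t=e^{-k(\kappa_j+1)}$. For large $n$ we have $\log(M/t)\le kx$, so (16) gives
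$$W_n(\log(M/t))\ge W_j(x)^{\otimes k}\otimes I .$$
By the law of large numbers, $\frac1k\log W_j(x)^{\otimes k}$ converges to $-\kappa_j$ in probability in the state $\sigma$. Hence (17) gives $\mathrm E\,\nu([0,t])\to0$. Since
$$\int\ell\,d\nu\ge\log t-n\log(1/\mu)\,\nu([0,t]),$$
we conclude that
$$\liminf_{n\to\infty}\frac1n\mathrm E\int\ell\,d\nu\ge-\frac{\kappa_j+1}{j}.$$
As $\delta\to0$, the right-hand side divided by $\delta^2$ tends to $-(\kappa(r)+1)/(r-1)^2$.

Finally, $-\log\Phi(-y)\sim y^2/2$ as $y\to\infty$, and $-\log\Phi(-y)=O(1+y^2)$ on $\mathbb R$. By dominated convergence, $\kappa(r)/r^2\to1/(2V_2)$ as $r\to\infty$. Letting $r\to\infty$ gives the matching lower bound. Neither bound depends on the ensembles. ∎
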